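# On trees of fractional depth and their Gaussian process limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of infinitely many symmetric random decision trees of depth $q$ on $[0,1]^p$ is a Gaussian process (GP) with correlation $(1-\|\mathbf x-\mathbf x'\|_1/p)^q$. I ask for which non-integer depths such a GP exists, and for which ones it comes from trees. The two answers differ. The GP exists exactly when $q\ge p$, while a tree prior with this correlation exists exactly when $q\ge 2p-1$. The first threshold about halves the classical sufficient exponent for $\ell_1$-radial kernels. It also refutes, for every $p\ge2$, the suggestion that all $q\ge1$ give valid surrogates of the BART kernel. The threshold is sensitive to the correlation range. Any shortening of the range raises it to $2p-1$, and a lengthening that is exponentially small in $p$ lowers it to $p-1$. I determine the exponential rate of this transition.

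## 1 Introduction

**BART and its kernel.** Bayesian Additive Regression Trees (BART; Chipman et al., 2010) builds a prior on functions by adding independent random decision trees. With infinitely many trees the prior is a GP. Its correlation between two points is the probability that one tree sends them to the same leaf (Linero, 2017). Petrillo (2024) computed this probability for the standard prior. He found that tuning the depth and scale hyperparameters brings the GP close to BART in predictive accuracy. As the kernel is costly to evaluate, he also looked for simpler ones.

**Depth as an exponent.** A single split, with uniform axis and cutpoint, leaves two points of $[0,1]^p$ together with probability
$$\bar t(\mathbf x,\mathbf x')=1-\|\mathbf x-\mathbf x'\|_1/p .$$
A symmetric tree, which uses one independent rule at each of $q$ levels, leaves them together with probability $\bar t^{\,q}$ (McCartan and Huang, 2026, prop. 3.2). Petrillo (2024, app. F.2) proposed the surrogate
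$$1-\alpha+\alpha\,\bar t^{\,q},\qquad 0<\alpha\le 1, \tag{1}$$
with real $q$ slightly above 1. He reported numerical evidence, but no proof, that (1) is positive semi-definite (p.s.d.) for every $q\ge1$. For integer $q$, (1) is his pseudo-recursive kernel $k^{1,q}_{0,1}$ with every non-root splitting probability set to 1, so $q$ plays the role of a depth.

**Trees vs. Gaussian processes.** This raises a question: can a tree have fractional depth? In a weak sense, one asks for a GP with correlation $\bar t^{\,q}$. In a strong sense, one asks for a prior on trees whose infinite sum is that GP. To my knowledge, the admissible depths have not been determined in either sense.

**Known positivity results.** On all of $\mathbb R^p$, the function $(1-\|\mathbf x\|_1)_+^q$ is positive definite if and only if $q\ge2p-1$ (Berens and Xu, 1997; see also Gneiting, 1998, and Zastavnyi, 2000). By restriction, this is sufficient for (1). It is the best condition I know of that does not depend on the number of points.

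For $n$ points, $q\ge n-2$ suffices by the theorem of FitzGerald and Horn (1977) on entrywise powers, but this says little at realistic sample sizes. Bounded domains can admit more correlation functions than the whole space; Gneiting (1999) studies this for Euclidean balls.

**Summary of the results.** I add an inverse range $\eta>0$ and study $(1-\eta\|\mathbf x-\mathbf x'\|_1/p)_+^q$ on the cube. Section 2 establishes the following table, where $\mathbb N=\{1,2,\dots\}$.

| Inverse range | A GP exists iff | A tree prior exists iff |
|---|---|---|
| $\eta>1$ | $q\ge2p-1$ | $q\ge2p-1$ |
| $\eta=1$ | $q\in\mathbb N$ or $q\ge p$ | $q\in\mathbb N$ or $q\ge2p-1$ |
| $\eta\le1/(1+4\cdot0.9^p)$ | $q\in\mathbb N$ or $q\ge p-1$ | $q\in\mathbb N$ or $q\ge2p-1$ |

It also locates the transition between the last two rows. Section 3 gives the general criterion behind the exponent $p$. Section 4 draws the consequences for regression, and Section 5 lists what remains open. The proofs are in Appendix A.

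## 2 Theory

Section 2.1 fixes the definitions. Sections 2.2 and 2.3 answer the weak and the strong form of the question.

### 2.1 The fractional-depth kernel

**Kernels.** Products and functions of kernels are taken pointwise. I write $A\preceq B$ if $B-A$ is p.s.d.

**Definition 1.** For $q,\eta>0$, the *fractional-depth kernel* on $[0,1]^p$ is
$$k_{q,\eta}(\mathbf x,\mathbf x')=\left(1-\eta\,\|\mathbf x-\mathbf x'\|_1/p\right)_+^q .$$

Thus (1) equals $1-\alpha+\alpha k_{q,1}$. The kernel $k_{1,\alpha}$ is BART without interactions (Petrillo, 2024, th. 2, property 8).

It is convenient to set
$$t(x,y)=1-|x-y|,\qquad t_i=t(x_i,x_i'),\qquad u=\sum_{i=1}^p t_i,\qquad c=p\,\frac{1-\eta}{\eta},$$
so that $\bar t=u/p$ and
$$k_{q,\eta}=(\eta/p)^q\,(c+u)_+^q. \tag{2}$$

**Definition 2.** A *tree kernel* is a function $P(\mathbf x\text{ and }\mathbf x'\text{ are in the same leaf})$, for some distribution over finite decision trees with axis-aligned splits.

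The distribution is arbitrary and need not be a branching process. Tree kernels are the correlation functions of sums of i.i.d. trees with i.i.d. leaf values. In particular, they are p.s.d.

### 2.2 Existence of the Gaussian process

**Theorem 1.** *Let $p\ge1$ and $q>0$.*

1. *If $\eta=1$, then $k_{q,\eta}$ is p.s.d. if and only if $q\in\mathbb N$ or $q\ge p$.*
2. *If $\eta>1$, then $k_{q,\eta}$ is p.s.d. if and only if $q\ge 2p-1$.*
3. *If $\eta<1$, then $k_{q,\eta}$ is p.s.d. when $q\in\mathbb N$ or $q\ge p$. It is not p.s.d. when $q<p-1$ is not an integer.*

*In each case where positivity fails, it still fails after adding any constant. In particular, statement 1 applies to (1).*

*Proof.* See Section A.5. ∎

Each threshold has its own cause.

- Below $p-1$, an interaction between several predictors gets a negative variance.
- Below $p$, the fluctuations near two opposite corners of the cube have a correlation larger than 1.
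- Below $2p-1$, the edge of the support is too rough. This matters as soon as that edge lies inside the domain, so statement 2 strengthens the known necessary condition from $\mathbb R^p$ to any cube whose $\ell_1$ diameter exceeds the range.

The only case left is $\eta<1$ with $p-1<q<p$.

**Theorem 2.** *Let $q=p-\tau$ with $0<\tau<1$. There is $\eta^*=\eta^*(p,q)<1$ such that $k_{q,\eta}$ is p.s.d. if and only if $\eta\le\eta^*$. It satisfies*
$$\eta^*\ge\frac1{1+4\cdot0.9^p}.$$
*As $p\to\infty$ with $\tau$ fixed,*
$$1-\eta^*=4^{-(1+o(1))\,p/\tau}.$$

*Proof.* See Section A.4. ∎

So for any fixed $\eta<1$, the critical exponent is exactly $p-1$ once $p$ is large. At the BART default $\eta=\alpha=0.95$, the explicit bound guarantees this for $p\ge42$.

### 2.3 Existence of the trees

The strong form of the question can be answered for all continuous profiles at once.

**Theorem 3.** *Let $F$ be continuous on $[0,1]$ with $F(1)=1$. The following are equivalent:*

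1. *$F(\bar t)$ is a tree kernel on $[0,1]^p$.*
2. *$F,F',\dots,F^{(2p)}$ are nonnegative on $(0,1)$ in the sense of distributions.*
3. *$F$ is a probability mixture of the functions $v^j$, $0\le j\le2p-2$, and $\big((v-a)_+/(1-a)\big)^{2p-1}$, $0\le a<1$.*

*In particular, $k_{q,\eta}$ is a tree kernel if and only if $q\ge2p-1$, or $q\in\mathbb N$ and $\eta\le1$.*

*Proof.* See Section A.3. ∎

The number $2p$ counts the faces of a leaf. The equivalence of 2 and 3 is the classical representation of multiply monotone functions (Williamson, 1956). The necessity argument parallels that of McNeil and Nešlehová (2009) for copulas. The construction uses the random grids of Rahimi and Recht (2007), with dependent spacings.

Comparing Theorems 1 and 3, each non-integer $q$ between $p$ and $2p-1$ gives a GP that is not the infinite trees limit of any tree prior.

## 3 A positivity criterion on the cube

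The classical criterion on $\mathbb R^p$ asks for $2p$ orders of monotonicity (Gneiting, 1998). By Theorem 3, no argument that expresses the kernel through random boxes can do with fewer. I therefore allow negative terms and bound them, in three steps:

1. Split $f(u)$ into one term for each subset of predictors.
2. Write the top-order term as an average of differences between two tensor products.
3. Compare the two products one axis at a time.

The last step needs the following property.

**Definition 3.** A pointwise nonnegative kernel $K$ is *admissible* if
$$0\preceq (K-a)_+\preceq 2K\qquad\text{for all }a\ge0.$$

The triangular kernel $t$ on $[0,1]$ is admissible (Lemma 2). Its upper bound is where the size of the domain enters.

Recall that a *Bernstein function* is a function on $[0,\infty)$ of the form
$$a_0+a_1v+\int_{(0,\infty)}(1-e^{-sv})\,\Lambda(ds), \tag{3}$$
where $a_0,a_1\ge0$ and $\Lambda$ is a nonnegative measure that integrates $\min(1,s)$ (Schilling et al., 2012).

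**Definition 4.** $\mathcal B_n$ is the set of $f\in C^n[0,\infty)$ such that $f^{(j)}(0)\ge0$ for $j<n$ and $f^{(n)}$ is a Bernstein function.

For $c\ge0$ and $0<\theta<1$, the function $(c+v)^\theta$ has the form (3) with $a_0=c^\theta$, $a_1=0$ and
$$\Lambda(ds)=\frac{\theta}{\Gamma(1-\theta)}\,e^{-cs}s^{-1-\theta}\,ds .$$
Nonnegative constants are also Bernstein functions. Hence $(c+v)^q\in\mathcal B_{\lfloor q\rfloor}$ for all $q>0$.

**Theorem 4.** *Let $t_1,\dots,t_p$ be any admissible kernels on a common set. For $S\subseteq\{1,\dots,p\}$, put $t_S=\sum_{i\in S}t_i$ and*
$$D_Sf=\sum_{A\subseteq S}(-1)^{|S\setminus A|}f(t_A).$$
*If $f\in\mathcal B_n$ and $|S|\le n$, then $D_Sf$ is p.s.d. In particular, if $n\ge p$, then*
$$f(t_1+\dots+t_p)=\sum_S D_Sf \tag{4}$$
*is p.s.d.*

*Proof.* See Section A.2. ∎

**Weights and categorical predictors.** Admissibility is preserved by positive scaling, and the kernel $\mathbf 1\{x_i=x_i'\}$ is admissible. So Theorem 4 allows arbitrary axis weights and a mix of numerical and categorical predictors. In particular, every entrywise power $q\ge p$ of a Gower (1971) similarity matrix on $p$ such variables, without missing values, is p.s.d. whatever the sample size.

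## 4 GP regression with fractional depth

### 4.1 Valid depths

The new GPs have the same function space as ordinary deep trees.

**Theorem 5.** *For every real $q\ge p$ there is $C=C(p,q)$ such that*
$$C^{-1}\,\bar t^{\,p}\preceq\bar t^{\,q}\preceq C\,\bar t^{\,p}.$$

*Proof.* See Section A.6. ∎

Two kernels comparable in this way have the same reproducing kernel Hilbert space, with equivalent norms (Aronszajn, 1950). For $\bar t^{\,p}$, this space consists of the functions whose weak derivatives of order at most one in each variable are square integrable (McCartan and Huang, 2026, prop. 3.3). So the function space of symmetric BART is also obtained at depths that no trees realize.

### 4.2 Invalid depths

For the intended range $1<q<2$, the surrogate (1) is invalid whenever $p\ge2$. For example, take $p=3$ and $q=3/2$. On the eight vertices of the cube, the parity vector is an eigenvector of the kernel matrix, with eigenvalue
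$$\alpha\left(1-3(2/3)^{3/2}+3(1/3)^{3/2}\right)\approx-0.056\,\alpha .$$
A fixed error variance does not repair the problem.

**Theorem 6.** *Let $k$ be a continuous symmetric kernel on $[0,1]^p$ that is not p.s.d. Let $K_n$ be its matrix on $n$ i.i.d. points from a distribution with full support. Then $\limsup_n\lambda_{\min}(K_n)/n<0$ almost surely.*

*Proof.* See Section A.7. ∎

## 5 Conclusions

**Results.** A non-integer depth makes sense as a GP exactly from $p$ onwards, and as a tree prior exactly from $2p-1$ onwards. Varying the correlation range produces the three critical exponents $p-1$, $p$ and $2p-1$.

**Applications.** The exponent in (1) should not be tuned continuously below $p$. Mixing integer depths is always safe. By Theorem 3 and Bernstein's theorem on absolutely monotone functions, these mixtures are the only continuous profiles that give tree kernels in every dimension.

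**Limitations.** I determine $\eta^*$ only on the exponential scale. On a finite splitting grid, the positive statements and the counterexample for $q<p-1$ carry over. The other counterexamples need a fine enough grid.

**Extensions.** Theorem 3 uses the fact that leaves are boxes. I do not know whether partitions with other cell shapes can realize the non-integer depths between $p$ and $2p-1$.

## A Proofs

The proofs appear in order of logical dependence.

### A.1 Preliminaries

Sums, nonnegative mixtures, pointwise limits and products of p.s.d. kernels are p.s.d.; the last fact is Schur's theorem. For finite measures I write
$$K[\mu,\nu]=\iint K\,d\mu\,d\bar\nu,\qquad K[\mu]=K[\mu,\mu].$$
A continuous real symmetric kernel on the cube is p.s.d. if and only if $K[\mu]\ge0$ for all signed, or equivalently all complex, $\mu$.

Norms and inner products without subscript are those of $L^2$. I also use
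$$(q)_j=q(q-1)\cdots(q-j+1),\qquad b_s(v)=\frac{1-e^{-sv}}s,\qquad \Pi=\prod_{i=1}^pt_i .$$

**Lemma 1.** *If $\pm B_i\preceq A_i$ for each $i$, then $\pm\prod_iB_i\preceq\prod_iA_i$.*

*Proof.* Use induction, Schur's theorem, and the identity
$$2(A_1A_2\pm B_1B_2)=(A_1+B_1)(A_2\pm B_2)+(A_1-B_1)(A_2\mp B_2).\qquad∎$$

**Lemma 2.** *The kernel $t$ on $[0,1]$ is admissible. Moreover, $t\succeq1/2$ and $t^2\preceq4t$.*

*Proof.* For $a\ge1$ we have $(t-a)_+=0$, so let $\ell=1-a\in(0,1]$. The value $(t(x,y)-a)_+$ is the length of the set of $z$ such that $x,y\in(z,z+\ell]$.

Let $\mu$ be a signed measure on $[0,1]$ with total mass $M$, and put $G(z)=\mu((-\infty,z])-M/2$. Then
$$(t-a)_+[\mu]=\int_{-\ell}^1\big(G(z+\ell)-G(z)\big)^2dz\ge0 .$$
We have $G=-M/2$ on $(-\infty,0)$ and $G=M/2$ on $[1,\infty)$. Taking $\ell=1$ gives
$$t[\mu]=\int_0^1\left[(G+M/2)^2+(M/2-G)^2\right]=\frac{M^2}2+2\int_0^1G^2. \tag{5}$$
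In particular $t\succeq1/2$. For general $\ell$,
$$(t-a)_+[\mu]\le2\int_0^{1+\ell}G^2+2\int_{-\ell}^1G^2=\ell M^2+4\int_0^1G^2\le2\,t[\mu].$$
Finally, $t^2=2\int_0^1(t-a)_+\,da\preceq4t$. ∎

I will use two more identities. The first is
$$v-b_s(v)=\int_0^\infty se^{-sa}(v-a)_+\,da,\qquad v\ge0. \tag{6}$$

For the second, let $h,g$ have bounded variation and vanish outside $[0,1]$. Their derivatives $h',g'$ are measures on $[0,1]$ of total mass zero. For $\phi\in C^2[0,1]$, the distribution $\partial_x\partial_y\phi(t)$ equals $2\phi'(1)\delta(x-y)-\phi''(t)$. Therefore
$$\phi(t)[h',g']=2\phi'(1)\langle h,g\rangle-\iint\phi''(t(x,y))\,h(x)\overline{g(y)}\,dx\,dy. \tag{7}$$

**Lemma 3.** *For $s>0$ we have $b_s(t)\succeq(2e^{-s}-1)\,t$. Moreover, $\pm b_s(t)\preceq\rho(s)\,t$ for a function $\rho$ such that*
$$\rho(s)\le1-\frac{1-e^{-s}}5,\qquad\limsup_{s\to\infty}\rho(s)\le\frac14 .$$

*Proof.* In (6) with $v=t$, only $a<1$ contributes. So Lemma 2 gives $t-b_s(t)\preceq2(1-e^{-s})\,t$, which is the first claim.

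With $\mu,M,G$ as above, put $h=G\,\mathbf 1_{[0,1)}$. Then $\mu=\frac M2(\delta_0+\delta_1)+h'$. Let $\psi_s(x)=e^{-sx}-e^{-s(1-x)}$, which is the derivative of $b_s(x)+b_s(1-x)$. Using (7) for the term in $h',h'$, and one integration by parts for the cross term,
$$b_s(t)[\mu]=\frac{M^2}2\,b_s(1)-M\langle h,\psi_s\rangle+2e^{-s}\|h\|^2+s\iint e^{-st(x,y)}h(x)h(y)\,dx\,dy .$$
By (5), $t[\mu]=M^2/2+2\|h\|^2\ge2|M|\,\|h\|$. Hence $|b_s(t)[\mu]|\le\rho(s)\,t[\mu]$ with
$$\rho(s)=\max\left\{b_s(1),\ e^{-s}+\tfrac s2N_s\right\}+\tfrac12\|\psi_s\|,$$
where $N_s$ is the norm on $L^2[0,1]$ of the integral operator with kernel $e^{-st}$.

*Bound for all $s$.* Bounding the norm by the largest row integral,
$$sN_s\le\max_x\left(e^{-sx}+e^{-s(1-x)}-2e^{-s}\right)=1-e^{-s}.$$
By convexity, $b_s(1)=\int_0^1e^{-sv}dv\le(1+e^{-s})/2$. The function $\psi_s$ is convex on $[0,1/2]$ and odd about $1/2$, so $|\psi_s(x)|\le(1-e^{-s})|1-2x|$. Together these give
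$$\rho(s)\le\frac{1+e^{-s}}2+\frac{1-e^{-s}}{2\sqrt3}\le1-\frac{1-e^{-s}}5 .$$

*Bound for large $s$.* Pointwise,
$$0\le e^{-st(x,y)}\le e^{-sx}e^{-s(1-y)}+e^{-sy}e^{-s(1-x)}.$$
The rank-two kernel on the right has operator norm $\int_0^1e^{-2sx}dx+e^{-s}$. So $N_s\le1/(2s)+e^{-s}$. Since also $b_s(1)\le1/s$ and $\|\psi_s\|^2\le1/s$, the limit superior of $\rho$ is at most $1/4$. ∎

### A.2 Proof of Theorem 4

Identity (4) is Möbius inversion. I prove that $D_Sf\succeq0$ by induction on $n$. For $S=\emptyset$, the kernel $D_Sf$ is the constant $f(0)\ge0$. This also settles $n=0$.

**Case $|S|=n\ge1$.** Write $f^{(n)}$ in the form (3). Then
$$
\begin{aligned}
D_Sf&=\int_{\prod_{i\in S}[0,t_i]}f^{(n)}\Big(\sum_{i\in S}v_i\Big)\,d\mathbf v\\
&=\Big(a_0+\frac{a_1}2t_S\Big)\prod_{i\in S}t_i+\int\Big(\prod_{i\in S}t_i-\prod_{i\in S}b_s(t_i)\Big)\Lambda(ds).
\end{aligned}\tag{8}
$$
The first term is p.s.d. by Schur's theorem. By (6) and admissibility, $0\preceq t_i-b_s(t_i)\preceq2t_i$. This is the same as $\pm b_s(t_i)\preceq t_i$. By Lemma 1, the integrand in (8) is p.s.d.

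**Case $1\le|S|<n$.** Write $f(v)=f(0)+v\,g(v)$ with $g(v)=\int_0^1f'(\lambda v)\,d\lambda$. Then
$$g^{(j)}(v)=\int_0^1\lambda^jf^{(j+1)}(\lambda v)\,d\lambda .$$
The form (3) is preserved by this averaging of dilations, so $g\in\mathcal B_{n-1}$. The constant $f(0)$ cancels in $D_Sf$, which leaves
$$D_Sf=\sum_{i\in S}t_i\sum_{A:\,i\in A\subseteq S}(-1)^{|S\setminus A|}g(t_A)=\sum_{i\in S}t_i\left(D_Sg+D_{S\setminus\{i\}}g\right). \tag{9}$$
This is p.s.d. by the induction hypothesis and Schur's theorem. ∎

### A.3 Proof of Theorem 3

**1 implies 2.** Take $y_i,z_i\ge0$ with $y_i+z_i\le1$, and set $x_i=y_i$, $x_i'=1-z_i$. Then $\bar t=\sum_i(y_i+z_i)/p$.

A leaf is a product of intervals $I_1\times\dots\times I_p$. It contains both points if and only if each $I_i$ meets both $[0,y_i]$ and $[1-z_i,1]$. Hence
$$F\Big(\frac1p\sum_i(y_i+z_i)\Big)=E\sum_{\text{leaves}}\ \prod_{i=1}^p\mathbf 1\{I_i\cap[0,y_i]\ne\emptyset\}\,\mathbf 1\{I_i\cap[1-z_i,1]\neq\emptyset\}.$$
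Each of the $2p$ factors is a nonnegative, nondecreasing function of its own variable. So a mixed forward difference in any $j\le2p$ distinct variables is nonnegative.

Start at $y_i=z_i=v/2$ and use steps $p\varepsilon$, with $v+2p\varepsilon\le1$. This shows that the $j$-th forward difference of $F$ at $v$, with step $\varepsilon$, is nonnegative. Divide by $\varepsilon^j$ and let $\varepsilon\to0$ in the sense of distributions.

**2 implies 3.** The distribution $F^{(2p)}$ is a nonnegative measure on $(0,1)$. The lower derivatives are nonnegative nondecreasing functions, so they have finite limits at $0$. For $v<1$, Taylor's formula gives
$$F(v)=\sum_{j=0}^{2p-1}F^{(j)}(0^+)\frac{v^j}{j!}+\frac1{(2p-1)!}\int_{(0,1)}(v-a)_+^{2p-1}F^{(2p)}(da).$$
By monotone convergence this extends to $v=1$. There, $F(1)=1$ says that the mixture weights sum to one.

**3 implies 1.** Mixtures of tree kernels are tree kernels, and $\bar t^{\,j}$ comes from a symmetric tree of depth $j$.

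For the other components, set $R=p(1-a)$. Draw $(L_1,\dots,L_p)$ as $R$ times a $\mathrm{Dirichlet}(2,\dots,2)$ vector. Cut axis $i$ along a lattice of spacing $L_i$, with an independent uniform shift. This divides the cube into a finite grid, which is the partition of a decision tree.

Put $d_i=|x_i-x_i'|$. The density of the spacings is $(2p-1)!\,R^{1-2p}\prod_iL_i$. So the same-leaf probability is
$$E\prod_i\Big(1-\frac{d_i}{L_i}\Big)_+=\frac{(2p-1)!}{R^{2p-1}}\int_{\sum L_i=R}\prod_i(L_i-d_i)_+\,dL_1\cdots dL_{p-1}=\Big(1-\frac{\sum_id_i}R\Big)_+^{2p-1}.$$
The last step shifts $L_i$ by $d_i$ and uses the Dirichlet integral. The result equals $\big((\bar t-a)_+/(1-a)\big)^{2p-1}$.

**The fractional-depth kernel.** Here $F(v)=(1-\eta+\eta v)_+^q$.

- Condition 2 holds if $q\ge2p-1$, or if $q\in\mathbb N$ and $\eta\le1$.
- If $q<2p-1$ is not an integer, the derivative of order $\lceil q\rceil+1\le2p$ is negative near $v=1$.
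- If $q\le2p-2$ is an integer and $\eta>1$, then $F^{(q+2)}$ is a nonzero multiple of the derivative of a point mass in $(0,1)$. This is not a nonnegative distribution. ∎

### A.4 Proof of Theorem 2

For $\eta'<\eta$, the kernel $k_{q,\eta'}$ is $k_{q,\eta}$ evaluated at points multiplied by $\eta'/\eta$. So the set of valid $\eta$ is closed downwards. It is also closed under limits. It therefore suffices to exhibit valid and invalid values.

By (2), I work with $f(v)=(c+v)^q$ and $c>0$. Let $\kappa=(q)_p/\Gamma(\tau)$, which is positive because $q>p-1$. Then
$$f^{(p)}(v)=\kappa\int_0^\infty e^{-s(c+v)}s^{\tau-1}ds .$$
Integrating over $\prod_i[0,t_i]$ gives
$$D_{\{1,\dots,p\}}f=\kappa\int_0^\infty e^{-cs}\prod_{i=1}^pb_s(t_i)\,s^{\tau-1}ds. \tag{10}$$

#### A.4.1 Valid values

Since $f\in\mathcal B_{p-1}$, Theorem 4 shows that every term of (4) other than (10) is p.s.d. By Lemmas 1 and 3,
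$$\prod_ib_s(t_i)\succeq\begin{cases}(2e^{-s}-1)^p\,\Pi, & s\le\log2,\\ -\rho(s)^p\,\Pi, & s>\log 2.\end{cases}$$
So $f(u)$ is p.s.d. whenever $I_+\ge I_-$, where
$$I_+=\int_0^{\log2}e^{-cs}(2e^{-s}-1)^ps^{\tau-1}ds,\qquad I_-=\int_{\log2}^\infty e^{-cs}\rho(s)^ps^{\tau-1}ds .$$

The factor $s^{\tau-1}$ is decreasing. Substituting $z=2e^{-s}-1$,
$$I_+\ge(\log2)^{\tau-1}2^{-c}\int_0^1(1+z)^{c-1}z^p\,dz\ge\frac{(\log2)^{\tau-1}2^{-c}}{2(p+1)}. \tag{11}$$
For $s\ge\log2$ we have $\rho(s)\le0.9$, so
$$I_-\le(\log2)^{\tau-1}2^{-c}\,0.9^p/c .$$
Thus $c\ge4p\cdot0.9^p$ suffices. This is the condition $\eta\le1/(1+4\cdot0.9^p)$.

For the asymptotic bound, fix $1/4<r'<r<1$. Choose $s_1>\log2$ such that $\rho\le r'$ on $[s_1,\infty)$, and take $c=r^{p/\tau}\le1$. By (11), $I_+\ge1/(4(p+1))$. Splitting $I_-$ at $s_1$,
$$I_-\le0.9^p\,s_1^\tau/\tau+\Gamma(\tau)\,(r'/r)^p .$$
This is exponentially small in $p$. So $c=r^{p/\tau}$ is valid for all large $p$.

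#### A.4.2 Invalid values

Let $\lambda=1/c$ and assume
$$\lambda^\tau>16e^3\,\Gamma(\tau)\,p\,4^p. \tag{12}$$
Since $\Gamma(\tau)\ge1$, this implies $\lambda\ge4p$. Define
$$h(x)=e^{-\lambda x}\mathbf 1_{[0,1/2)}(x),\qquad g(x)=h(1-x),\qquad\mu=(h')^{\otimes p},\qquad\nu=(g')^{\otimes p}.$$
Each factor of $\mu$ and $\nu$ has mass zero. A term $D_Sf$ with $S\ne\{1,\dots,p\}$ does not depend on some coordinate, so it vanishes against these measures. Only (10) contributes.

**Variances.** On the square of the support of $h$ we have $t\ge1/2$. By (7) and $\lambda\ge4$,
$$0\le b_s(t)[h']\le\frac{e^{-s}}\lambda+\frac{se^{-s/2}}{\lambda^2}\le\frac{e^{-s/2}(1+s/4)}{\lambda}\le\frac{e^{-s/4}}\lambda .$$
By reflection symmetry and (10),
$$f(u)[\nu]=f(u)[\mu]\le\kappa\lambda^{-p}\,\Gamma(\tau)(4/p)^\tau\le4\kappa\,\Gamma(\tau)\lambda^{-p}. \tag{13}$$

**Covariance.** For $x$ in the support of $h$ and $y$ in that of $g$, we have $t=x+(1-y)$. So (7) gives
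$$b_s(t)[h',g']=s\left(\frac{1-e^{-(s+\lambda)/2}}{s+\lambda}\right)^2\ge0 .$$
Keep only $\lambda\le s\le(1+1/p)\lambda$ in (10). On this interval the last display is at least $(1-e^{-\lambda})^2/(4s)$. Moreover,
$$s^{-p}\ge\lambda^{-p}/e,\qquad e^{-cs}\ge e^{-2},\qquad s^{\tau-1}\ge\lambda^{\tau-1}/2,\qquad(1-e^{-\lambda})^{2p}\ge1/2 .$$
The interval has length $\lambda/p$, so
$$f(u)[\mu,\nu]\ge\frac{\kappa\,\lambda^{\tau-p}}{4e^3p\,4^p}. \tag{14}$$
Under (12), the right side of (14) exceeds that of (13). Hence $f(u)[\mu-\nu]<0$.

#### A.4.3 Conclusion

The two parts show that $\eta^*$ exists and lies in $(0,1)$. Let $c^*=p(1-\eta^*)/\eta^*$. For every $r\in(1/4,1)$ and all large $p$,
$$\left(16e^3\,\Gamma(\tau)\,p\,4^p\right)^{-1}\le(c^*)^\tau\le r^p .$$
Since $1-\eta^*=c^*/(p+c^*)$, the asymptotic formula follows. ∎

### A.5 Proof of Theorem 1

#### A.5.1 Positive statements

Let $\eta\le1$, so that $c\ge0$. If $q\in\mathbb N$, then $(c+u)^q$ is p.s.d. by Schur's theorem. If $q\ge p$, apply Theorem 4 and Lemma 2 to $(c+v)^q\in\mathcal B_{\lfloor q\rfloor}$.

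For any $\eta$ and $q\ge2p-1$, the kernel is a tree kernel by Theorem 3, hence p.s.d.

#### A.5.2 Non-integer $q<p-1$ with $\eta\le1$

I use a finite-difference test in the manner of Horn (1969). Let $f(v)=(c+v)^q$ and $j=\lceil q\rceil+1\le p$, and take
$$\mu=(\delta_0-\delta_1)^{\otimes j}\otimes\delta_0^{\otimes(p-j)}.$$
By the mean value theorem for finite differences, there is $\xi\in(p-j,p)$ such that
$$f(u)[\mu]=2^j\sum_{l=0}^j(-1)^l\binom jlf(p-l)=2^j(q)_j\,(c+\xi)^{q-j}.$$
Exactly one factor of $(q)_j$ is negative, so $f(u)[\mu]<0$.

#### A.5.3 Exponents $p-1<q<p$ with $\eta=1$

Section A.4.2 gives a measure of mass zero on which $k_{q,\eta'}$ is negative, for some $\eta'<1$. Its image under $\mathbf x\mapsto\eta'\mathbf x$ does the same for $k_{q,1}$.

#### A.5.4 Exponents $q<2p-1$ with $\eta>1$

I localize the usual Fourier test to two small patches. Put $\ell=1/\eta$. The kernel is a positive multiple of
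$$K=(p\ell-\|\mathbf x-\mathbf x'\|_1)_+^q .$$
Choose $0<\varepsilon<\min(\ell,1-\ell)$ and a smooth nonzero function $\chi\ge0$ supported in $(0,\varepsilon)$. Let $h(x)=\chi(x)e^{\mathrm i\omega x}$ and $\mu=(h')^{\otimes p}$. Let $\nu$ be the translate of $\mu$ by $(\ell,\dots,\ell)$. Both measures are supported in the cube.

**Variances.** For two points in the support of $\mu$, the distance is at most $p\varepsilon<p\ell$. There $K$ agrees with a smooth, compactly supported function of the distance. Hence
$$K=\int W(\xi)\prod_{j=1}^pe^{\mathrm i\xi|x_j-x_j'|}\,d\xi$$
for a Schwartz function $W$. By (7), the quadratic form of each factor at $h'$ has modulus at most $(2|\xi|+\xi^2)\|\chi\|^2$. So $K[\mu]=K[\nu]$ is bounded uniformly in $\omega$.

**Covariance.** For $\mathbf x$ and $\mathbf z$ in the support of $\mu$,
$$K\big(\mathbf x,\mathbf z+(\ell,\dots,\ell)\big)=\Big(\sum_jx_j-\sum_jz_j\Big)_+^q .$$
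Let $\Psi$ be the autocorrelation of the convolution power $\chi^{*p}$. It is smooth and compactly supported, and $\Psi(0)=\|\chi^{*p}\|^2>0$. Changing variable to $v=\sum_jx_j-\sum_jz_j$ gives
$$K[\mu,\nu]=(-1)^p\int_0^\infty v^q\,\frac{d^{2p}}{dv^{2p}}\left(\Psi(v)e^{\mathrm i\omega v}\right)dv .$$

For smooth compactly supported $\phi$ and $\omega\to+\infty$, Erdélyi's lemma (Erdélyi, 1956, §2.8) states that
$$\int_0^\infty v^q\phi(v)e^{\mathrm i\omega v}dv=\Gamma(q+1)\,e^{\mathrm i\pi(q+1)/2}\,\phi(0)\,\omega^{-q-1}+O(\omega^{-q-2}).$$
Expanding the derivative by Leibniz's rule, we obtain
$$|K[\mu,\nu]|\sim\Gamma(q+1)\,\Psi(0)\,\omega^{2p-1-q}\to\infty .$$
This contradicts the inequality $|K[\mu,\nu]|^2\le K[\mu]\,K[\nu]$, which every p.s.d. kernel satisfies.

All the test measures in Sections A.5.2 to A.5.4 have mass zero. So adding a constant to the kernel changes none of these computations. ∎

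### A.6 Proof of Theorem 5

It suffices to bound $u^q$ above and below by positive multiples of $\Pi$ for every $q\ge p$, since this includes $q=p$.

**Lower bound.** First let $p\le q<p+1$ and $f(v)=v^q\in\mathcal B_p$. By Theorem 4, $u^q\succeq D_{\{1,\dots,p\}}f$. Apply (8) and keep only $s\in[1,2]$, where $\rho(s)\le0.9$. Lemmas 1 and 3 give
$$u^q\succeq\big(a_0+(1-0.9^p)\,\Lambda([1,2])\big)\,\Pi .$$
The constant is positive: $a_0=p!$ if $q=p$, and $\Lambda([1,2])>0$ otherwise.

By Lemma 2, $u\succeq p/2$. Hence $u^{q+1}\succeq(p/2)\,u^q$, which extends the bound to all $q\ge p$.

**Upper bound.** Call a p.s.d. kernel *dominated* if it is $\preceq C\,\Pi$ for some $C$. By Lemma 2, $1\preceq2^p\,\Pi$ and $t_i\Pi\preceq4\Pi$. So nonnegative constants are dominated, and domination is preserved by sums and by multiplication by $t_i$.

The integrand of (8) is $\preceq2\prod_{i\in S}t_i$ for all $s$, by Lemma 1. For $s\le\log2$, Lemma 3 shows that it is also
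$$\preceq\big(1-(2e^{-s}-1)^n\big)\prod_{i\in S}t_i\ \preceq\ 2ns\prod_{i\in S}t_i .$$
Since $\Lambda$ integrates $\min(1,s)$, the kernel (8) is dominated. The recursion (9) then shows that $D_Sf$ is dominated whenever $f\in\mathcal B_n$ and $|S|\le n$. Summing over $S$ in (4) finishes the proof. ∎

### A.7 Proof of Theorem 6

Choose distinct points $\mathbf z_j$ and real numbers $a_j$ such that
$$\sum_{j,l}a_ja_l\,k(\mathbf z_j,\mathbf z_l)=-2\varepsilon<0 .$$
By continuity, the points have disjoint neighborhoods $U_j$ such that $k$ differs from $k(\mathbf z_j,\mathbf z_l)$ by at most $\varepsilon/(\sum_j|a_j|)^2$ on $U_j\times U_l$.

Let $n_j$ be the number of sample points in $U_j$. Almost surely, $n_j/n\to P(U_j)>0$. Let $\mathbf w$ have entry $a_j/n_j$ at each sample point in $U_j$, and zero elsewhere. Then, for large $n$,
$$\mathbf w^\top K_n\mathbf w\le-\varepsilon,\qquad\text{while}\qquad n\,\mathbf w^\top\mathbf w\to\sum_j\frac{a_j^2}{P(U_j)}<\infty .$$
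The claim follows from $\lambda_{\min}(K_n)\le\mathbf w^\top K_n\mathbf w/\mathbf w^\top\mathbf w$. ∎
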